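# Learning Capacity of Hessian-Bounded Maps into Analytic Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the squared geodesic loss class of maps between closed connected Riemannian manifolds whose covariant Hessian is bounded in $L^p$. Here the domain has dimension $m$, and $p\ge2$, $p>m/2$. For $m\le3$ this includes the Eells energy used in regression between manifolds. All such bounds give finite fat-shattering dimension at every scale, for every real-analytic target, exactly when the universal cover of the domain has no Euclidean de Rham factor. For these domains and targets, a positive bound gives dimension of order $\gamma^{-m/2}$ at margin $\gamma$, the totally geodesic maps have finite pseudodimension, and regression with a slowly decreasing Hessian penalty is universally consistent. The main step is a nonlinear Poincaré inequality for the same domains and targets. It bounds the Dirichlet energy by a polynomial in the Hessian energy, with no sign condition on either curvature, and is obtained by applying the Łojasiewicz inequality to sectional curvature. Analyticity cannot be omitted: we construct a closed smooth manifold that receives totally geodesic homothetic immersions of the Heisenberg nilmanifold at unbounded scales. We do not classify all individual pairs whose domain has a Euclidean factor.

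## 1 The capacity question and the regularized class

Steinke, Hein, and Schölkopf [2] regularize regression between manifolds with the Eells energy $\int|\nabla dF|^2$, the intrinsic form of the thin-plate spline penalty. Hein [1] asked when its null space, the family of totally geodesic maps, has finite capacity. Ferudun [3] answered this for circle targets, where the obstruction is a nonzero parallel one-form with integral periods, and left other targets open.

The estimator ranges over a sublevel set of the penalty, so the null space is only part of the matter. What regression requires is that a bound on the Hessian limit capacity. We determine the closed domains for which this holds with every closed real-analytic target.

The missing ingredient is a bound for $dF$ in terms of $\nabla dF$. The Bochner formula of Eells and Sampson [4] supplies one when the domain has positive Ricci curvature and the target has nonpositive sectional curvature; see [5]. In general a map can wind quickly along a geodesic at no cost, and Convent and Van Schaftingen [6] showed that the Gagliardo–Nirenberg inequality fails for intrinsic derivatives. Filip, Fisher, and Lowe [7] used analyticity to prove finiteness results for totally geodesic hypersurfaces in negative curvature. Our use of analyticity is quantitative and applies to maps that are only approximately totally geodesic.

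Throughout, $M$ is a compact connected smooth Riemannian manifold of dimension $m\ge1$. It may have a smooth boundary unless it is called closed. The target $N$ is a closed connected Riemannian manifold of positive dimension. It is *analytic* if both the manifold and the metric are real-analytic. Integrals over $M$ use normalized volume. Constants $c,C>0$ may change between lines and never depend on the map under consideration. We write $\mathbb T=\mathbb R/\mathbb Z$.

Fix a finite exponent $p\ge2$ with $p>m/2$. For $B\ge0$ set

$$\mathcal L_B(M,N)=\{\ell_F:(x,y)\mapsto d_N(F(x),y)^2\ :\ F\in C^\infty(M,N),\ \|\nabla dF\|_p\le B\}.$$

Thus $\mathcal L_0$ is the loss class of the totally geodesic maps. Points $z_1,\dots,z_n$ are $\gamma$-fat-shattered if there are thresholds $t_i$ such that every pattern of inequalities $\ell(z_i)\ge t_i+\gamma$ or $\ell(z_i)\le t_i-\gamma$ is realized in the class. The supremum of such $n$ is $\operatorname{fat}_\gamma$, and $\operatorname{Pdim}=\sup_{\gamma>0}\operatorname{fat}_\gamma$.

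The *flat factor* $E\subset TM$ is the largest parallel subbundle annihilated by all curvature operators $R^M(u,v)$. For closed $M$, it is tangent to the Euclidean de Rham factor of the universal cover. It is zero if $M$ is a nonflat surface, if the Ricci tensor is nondegenerate at one point, or if $M$ is closed with finite fundamental group.

**Theorem 1** (Flat-factor dichotomy). *Let $M$ be closed.*

*(i) If $E=0$ and $N$ is analytic, there are constants $C,a$ such that*

$$\operatorname{fat}_\gamma\mathcal L_B(M,N)\le C(1+B)^{am}\gamma^{-m/2}\qquad(B\ge0,\ 0<\gamma\le1).$$

*For each $B>0$ the order $\gamma^{-m/2}$ is attained as $\gamma\to0$. Moreover $\operatorname{Pdim}\mathcal L_0(M,N)<\infty$.*

*(ii) If $E\ne0$, then for each $B>0$ there are an analytic target $N$ and a margin $\gamma>0$ with $\operatorname{fat}_\gamma\mathcal L_B(M,N)=\infty$.*

Part (i) rests on the following inequality, which holds in every dimension and allows a boundary. Under a Hessian bound, only the flat directions of the domain can be stretched indefinitely.

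**Theorem 2** (Nonlinear Poincaré inequality). *If $N$ is analytic, there are constants $C$ and $a\ge1$, depending only on $M$ and $N$, such that every smooth $F:M\to N$ satisfies*

$$\big\|dF|_{E^\perp}\big\|_2\le C\,\big(1+\|\nabla dF\|_2\big)^a .$$

The proof exploits a borderline scaling. A map of speed $\lambda$ with bounded Hessian, viewed at scale $1/\lambda$, solves the equation for a totally geodesic map of a flat ball up to an error $\lambda^{-2}$. The curvature of the domain at that scale is also of order $\lambda^{-2}$, so elementary estimates give no contradiction. However, the image planes are almost critical points of the sectional curvature of $N$. Analyticity then forces their curvature to be $o(\lambda^{-2})$, which is incompatible with a curved domain. Section 6 shows that Theorems 1(i) and 2 both fail for smooth targets.

## 2 Almost flat planes and the Łojasiewicz inequality

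Fix $k\ge1$. Let $\mathcal F$ be the bundle of tuples $z=(y;a_1,\dots,a_k)$ with $a_i\in T_yN$, equipped with its Sasaki metric. Put $|z|^2=\sum|a_i|^2$, and let $X_i(z)$ be the horizontal lift of $a_i$.

Let $\mathbb D\subset\mathbb R^k$ be the closed unit ball. For a smooth map $z=(f;a_1,\dots,a_k):\mathbb D\to\mathcal F$, the vector $\partial_iz-X_i(z)$ has horizontal part $\partial_if-a_i$ and vertical part $(\nabla_ia_j)_j$. If these all vanish, $f$ is totally geodesic and $R^N$ vanishes on the span of the $a_i$. The next lemma makes this conclusion stable with an exponent greater than one.

**Lemma 3** (Superlinear curvature bound). *Let $N$ be analytic. There are $\delta\in(0,1]$ and $C$, depending only on $N$ and $k$, with the following property. Suppose $z:\mathbb D\to\mathcal F$ is smooth, $|z(0)|\le1$, and $e\ge0$ is a continuous function such that*

$$|\partial_iz-X_i(z)|\le e\quad\text{for all }i,\ \text{wherever }|z|\le3.$$

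*Put $\bar e(\xi)=\int_0^1e(t\xi)\,dt$ and $\varepsilon=\int_{\mathbb D}(e+\bar e)$. Then the vectors of $z(0)$ satisfy*

$$|\langle R^N(a_i,a_j)a_l,a_n\rangle|\le C\varepsilon^{1+\delta}\quad\text{for all }i,j,l,n.$$

*Proof.* The assertion is trivial for $\varepsilon>1$. The case $\varepsilon=0$ follows by adding a small constant to $e$. Assume therefore that $0<\varepsilon\le1$.

*Step 1: a smooth comparison map.* Choose a smooth map $\Phi$ from $\mathcal F$ to a Euclidean space that is supported in $\{|z|<3\}$ and is an embedding near $\{|z|\le2\}$. Put $Y_i=d\Phi(X_i)$. Then

$$|\partial_i\Phi(z)-Y_i(z)|\le Ce\quad\text{on }\mathbb D.\tag{1}$$

Let $Z(\xi)$ be the image of $z(0)$ under the time-one flow of $\sum\xi_iX_i$. This flow is parallel transport along a geodesic, so $|Z|\le1$. By compactness, every derivative of $Z$ is bounded independently of $z(0)$. We claim that

$$|\Phi(z)-\Phi(Z)|+|Y_i(z)-Y_i(Z)|\le C\bar e\quad\text{on }\mathbb D.\tag{2}$$

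On $\{|z|\le2\}$, each $Y_i$ is a Lipschitz function of $\Phi$. Gronwall's inequality and (1) therefore give

$$|\Phi(z(t\xi))-\Phi(Z(t\xi))|\le C\bar e(\xi)$$

until the first time $t\le1$ at which $|z(t\xi)|=2$. If there is no such time, (2) follows. If there is one, the left side is at least a fixed positive constant at that time. Then $\bar e(\xi)\ge c$, and (2) holds because $\Phi$ and $Y_i$ are bounded.

*Step 2: interpolation.* Put $G_i=\partial_i\Phi(Z)-Y_i(Z)$. Its derivatives of every order are uniformly bounded, and

$$G_i=\partial_i\big(\Phi(Z)-\Phi(z)\big)+\big(\partial_i\Phi(z)-Y_i(z)\big)+\big(Y_i(z)-Y_i(Z)\big).$$

By (1), (2), and integration by parts, $|\int G_i\psi|\le C\varepsilon\|\psi\|_{C^1}$ for every smooth $\psi$ supported in the interior of $\mathbb D$.

Choose such a $\psi$ with integral one and vanishing moments of orders $1,\dots,s-1$. Set $\psi_r=r^{-k}\psi(\cdot/r)$ for $0<r\le1$. For $|\alpha|\le2$, Taylor's formula gives

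$$|\partial^\alpha G_i(0)|\le\Big|\int G_i\,\partial^\alpha\psi_r\Big|+C_sr^s\le C_s(\varepsilon r^{-k-3}+r^s).$$

Take $r=\varepsilon^{1/(s+k+3)}$ with $s$ large. For every $\eta>0$ we obtain

$$|\partial^\alpha G_i(0)|\le C_\eta\varepsilon^{1-\eta}\qquad(|\alpha|\le2).\tag{3}$$

*Step 3: the Ricci identity.* From now on write $Z=(f;a_1,\dots,a_k)$ and $R=R^N$, recalling that $Z(0)=z(0)$. We have $G_i=d\Phi(\partial_iZ-X_i(Z))$, and $d\Phi$ has a smooth left inverse on $\{|z|\le2\}$. Hence (3) shows that the fields $\partial_if-a_i$ and $\nabla_ia_j$, together with their covariant derivatives of order at most two, are $O(\varepsilon^{1-\eta})$ at the origin. The identity

$$R(\partial_if,\partial_jf)a_l=\nabla_i\nabla_ja_l-\nabla_j\nabla_ia_l$$

and its first covariant derivative now give, at the origin,

$$|R(a_i,a_j)a_l|+|(\nabla_{a_n}R)(a_i,a_j)a_l|\le C_\eta\varepsilon^{1-\eta}.\tag{4}$$

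*Step 4: almost critical planes.* Consider the analytic function

$$K(y;u,v)=\langle R(u,v)v,u\rangle$$

on $TN\oplus TN$. Its vertical gradient is $(2R(u,v)v,\,2R(v,u)u)$. By the second Bianchi identity, its horizontal derivative in a direction $w$ is

$$\langle(\nabla_wR)(u,v)v,u\rangle=\big\langle(\nabla_uR)(u,v)v+(\nabla_vR)(v,u)u,\ w\big\rangle .$$

Let $u,v$ be linear combinations of the $a_i(0)$ with unit coefficient vectors. Then $|u|,|v|\le1$, and (4) gives

$$|K|+|\nabla K|\le C_\eta\varepsilon^{1-\eta}.$$

The Łojasiewicz gradient inequality [8] states that near each zero of a real-analytic function $K$ one has $|K|^{1-\theta}\le C|\nabla K|$ for some $\theta\in(0,1/2]$. By compactness there is a single $\theta$ such that

$$|K|^{1-\theta}\le C(|\nabla K|+|K|)\quad\text{whenever }|u|,|v|\le1.$$

Take $\eta=\theta/2$ and $1+\delta=(1-\theta/2)/(1-\theta)$. Then $|K|\le C\varepsilon^{1+\delta}$ for all the pairs $u,v$ above. Polarization recovers an algebraic curvature tensor from these values and proves the lemma. $\square$

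## 3 The Poincaré inequality

Assume that $N$ is analytic, and let $D=E^\perp$ have rank $k\ge1$. The bundle $D$ is parallel, so it is integrable with totally geodesic leaves. By the curvature symmetries, $R^M$ takes values in $D$ and vanishes when any argument lies in $E$. For a smooth map $F$, write

$$A=dF|_D,\qquad H=\nabla dF .$$

Then $|\nabla A|\le|H|$. Denote by $A^*R^N$ the pullback to $D$ of the curvature four-tensor of $N$.

**Lemma 4** (Pulled-back curvature). *For each compact subset $\Omega$ of the interior of $M$, there are $\lambda_0,C$ such that every smooth $F$ and every $\lambda\ge\lambda_0$ satisfy*

$$\int_{\Omega\cap\{|A|\le\lambda\}}|A^*R^N|\le C\lambda^{2-2\delta}(1+\|H\|_2)^{1+\delta}.$$

*Proof.* By a finite covering, we may assume that $\Omega$ is a closed coordinate ball near which $D$ has an orthonormal frame $e_1,\dots,e_k$. For $x\in\Omega$ and large $\lambda$, put

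$$\phi_x(\xi)=\exp_x\Big(\lambda^{-1}\sum\xi_ie_i(x)\Big),\qquad\xi\in\mathbb D.$$

Let $\tilde e_j(\xi)$ be the parallel transport of $e_j(x)$ along the ray to $\phi_x(\xi)$. The vectors $\partial_i\phi_x$, $\tilde e_j$, and $\nabla_i\tilde e_j$ all lie in $D$. The usual estimates in normal coordinates give

$$|\lambda\partial_i\phi_x-\tilde e_i|+|\nabla_i\tilde e_j|\le C\lambda^{-2},$$

where derivatives are taken in $\xi$.

Define $z=(f;a_1,\dots,a_k)$ by $f=F\circ\phi_x$ and $a_j=\lambda^{-1}A\tilde e_j$. Then $|z|=\lambda^{-1}|A|\circ\phi_x$, and

$$\partial_if-a_i=\lambda^{-1}A(\lambda\partial_i\phi_x-\tilde e_i),\qquad
\nabla_ia_j=\lambda^{-1}H(\partial_i\phi_x,\tilde e_j)+\lambda^{-1}A\nabla_i\tilde e_j .$$

If $|A(x)|\le\lambda$, Lemma 3 therefore applies with $e=C\lambda^{-2}(1+|H|\circ\phi_x)$. Writing $\varepsilon(x)$ for the corresponding integral, we get

$$|A^*R^N|(x)\le C\lambda^4\varepsilon(x)^{1+\delta}.$$

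For large $\lambda$, the maps $x\mapsto\phi_x(\xi)$ are $C^1$-close to the inclusion of $\Omega$, uniformly in $\xi$. They are thus injective with Jacobian at least $1/2$. Minkowski's inequality gives $\|\varepsilon\|_{L^2(\Omega)}\le C\lambda^{-2}(1+\|H\|_2)$. Since $1+\delta\le2$, Hölder's inequality completes the proof. $\square$

For a symmetric bilinear form $q$ on $D$, set

$$q[R^M]=\sum_{i,j,l}q\big(R^M(e_i,e_j)e_l,\ R^M(e_i,e_j)e_l\big),$$

using any orthonormal frame of $D$.

**Lemma 5** (Curvature detects the nonflat directions). *There are a constant $C$ and a smooth function $0\le\varphi\le1$, supported in the interior of $M$, such that every smooth positive semidefinite form $q$ on $D$ satisfies*

$$\int\operatorname{tr}q\le C\int\big(|\nabla q|+\varphi\,q[R^M]\big).$$

*Proof.* Otherwise choose cutoffs $\varphi_j$ equal to one on an exhaustion of the interior, and forms $q_j\ge0$ with

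$$\int\operatorname{tr}q_j=1,\qquad\int\big(|\nabla q_j|+\varphi_jq_j[R^M]\big)\to0 .$$

By the compact embedding $W^{1,1}\subset L^1$, a subsequence converges to a nonzero parallel form $q\ge0$ with $q[R^M]=0$.

The orthogonal complement $D'$ of $\ker q$ in $D$ is a nonzero parallel subbundle. All values of $R^M$ lie in $\ker q$. For $w\in D'$ it follows that

$$\langle R^M(u,v)w,w'\rangle=-\langle R^M(u,v)w',w\rangle=0$$

for all $u,v,w'$. Hence $D'\subset E$, a contradiction. $\square$

*Proof of Theorem 2.* There is nothing to prove if $D=0$. Otherwise put $\mu=\|A\|_2$, $b=\|H\|_2$, and $q=\langle A\,\cdot,A\,\cdot\rangle$. Take $\varphi$ from Lemma 5, and take $\lambda_0$ from Lemma 4 with $\Omega=\operatorname{supp}\varphi$. We may assume $\mu\ge\max(1,\lambda_0)$.

Let $0\le\zeta\le1$ be a fixed smooth function of $|A|^2/\mu^2$ that equals one where $|A|\le2\mu$ and zero where $|A|\ge3\mu$. Then $|A||\nabla\zeta|\le C|H|$. The mean $\mu_1$ of $|A|$ is at most $\mu$, so $|A|\le2(|A|-\mu_1)$ wherever $\zeta\ne1$. The scalar Poincaré inequality for $|A|$ gives

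$$\int(1-\zeta)|A|^2\le Cb^2.\tag{5}$$

The Ricci identity for $dF$ reads

$$(\nabla_uH)(v,w)-(\nabla_vH)(u,w)=R^N(dF\,u,dF\,v)\,dF\,w-dF\big(R^M(u,v)w\big).$$

Pair it with the tensor $S=\varphi\zeta\,A\circ R^M$, which is skew in its first two arguments. Integration gives

$$\int\varphi\zeta\,q[R^M]=\int\varphi\zeta\,\langle A^*R^N,R^M\rangle-2\int\langle\nabla H,S\rangle .$$

We have $|\nabla S|\le C(|A|+|H|)$. After integration by parts, the last term is therefore at most $C(b\mu+b^2)$. Lemma 4 with $\lambda=3\mu$ bounds the first term on the right.

Now apply Lemma 5, using (5) and $|\nabla q|\le2|A||H|$. The result is

$$\mu^2\le C\big(\mu^{2-2\delta}(1+b)^{1+\delta}+b\mu+b^2\big).$$

Considering the largest term on the right gives $\mu\le C(1+b)^a$ with $a=(1+\delta)/(2\delta)\ge1$. $\square$

## 4 Capacity and consistency without a flat factor

Here $E=0$ and $N$ is analytic. Embed $N$ smoothly and isometrically in $\mathbb R^\nu$, with second fundamental form $\mathrm{II}$. The Hessian of $F$ as a vector-valued function is

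$$\nabla^2F=\nabla dF+\mathrm{II}(dF,dF).\tag{6}$$

Since $p>m/2$, the space $W^{2,p}$ embeds compactly in $C^0\cap W^{1,2p}$. Thus (6) defines $\nabla dF\in L^p$ on the set $W^{2,p}(M,N)$ of $N$-valued Sobolev maps.

**Lemma 6** (Sobolev bound). *Every $F\in W^{2,p}(M,N)$ satisfies*

$$\|F\|_{W^{2,p}}\le C(1+\|\nabla dF\|_p)^{2a}.$$

*Proof.* For smooth $F$, apply the scalar Sobolev inequality to $|dF|$, and then Theorem 2:

$$\|dF\|_{2p}\le C(\|\nabla dF\|_p+\|dF\|_2)\le C(1+\|\nabla dF\|_p)^a .$$

Equation (6) gives the assertion. A general $F$ is a $W^{2,p}$ limit of smooth $N$-valued maps, obtained by smoothing and projecting onto $N$. Both sides of the inequality are continuous under this convergence. $\square$

We use the entropy theorem of Birman and Solomyak [9], applied in finitely many charts. For $2p>m$ and $0<\gamma\le r$, the ball of radius $r$ in $W^{2,p}(M,\mathbb R^\nu)$ is covered by at most

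$$\exp\big(C(r/\gamma)^{m/2}\big)\tag{7}$$

sets of uniform diameter at most $\gamma$.

*Proof of Theorem 1(i).* The loss is a Lipschitz function of $F$ in the uniform norm. Witnesses for distinct labelings of a $\gamma$-fat-shattered set are therefore at uniform distance at least $c\gamma$. Lemma 6 and (7) give the upper bound.

For the lower bound, take a unit-speed minimizing geodesic $\sigma:[0,2r]\to N$. For small $h$, choose at least $ch^{-m}$ disjointly supported bump functions $0\le\psi_j\le1$ on $M$, with $\psi_j(x_j)=1$ and $|\nabla^2\psi_j|\le Ch^{-2}$. The maps

$$F=\sigma\Big(r+t\sum_j\pm\psi_j\Big)$$

have $|\nabla dF|\le B$ when $t=cBh^2\le r$. Their losses at $(x_j,\sigma(0))$ are $(r\pm t)^2$, which gives margin $2rt$. Hence $\operatorname{fat}_\gamma\mathcal L_B\ge c(B/\gamma)^{m/2}$ for all small $\gamma$.

Finally, let $F$ be totally geodesic. Then $|dF|$ is constant, and Theorem 2 bounds it independently of $F$. Fix $x_0\in M$ and put $y_0=F(x_0)$, $A_0=dF_{x_0}$. Every point of $M$ has the form $x=\exp_{x_0}v$ with $|v|\le\operatorname{diam}M$, and

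$$\ell_F(x,y)=d_N(\exp_{y_0}A_0v,\ y)^2 .$$

All variables on the right range over compact sets. The exponential map of $N$ is analytic, and

$$d_N(y,y')=\min\{|w|:|w|\le\operatorname{diam}N,\ \exp_yw=y'\}.$$

Thus, in finitely many analytic charts, the loss is a function of $(y_0,A_0,v,y)$ definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$ [10]. A definable family of sets in an o-minimal structure has finite VC dimension [11]. Applying this to the subgraphs, with parameters $(y_0,A_0)$, gives finite pseudodimension. $\square$

Hein [12] proved Bayes consistency for kernel smoothers with manifold-valued output. We can now prove it for the penalized estimator of [2], which is the case $p=2$, $m\le3$ below.

**Corollary 7** (Universal consistency). *Suppose $E=0$ and $N$ is analytic, and allow $M$ to have a boundary. Let $(X_i,Y_i)$ be independent samples from any Borel probability measure $P$ on $M\times N$. Suppose $\tau_n\to0$ and $\tau_n\ge n^{-p/(2am)}$. Then*

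$$J_n(F)=\frac1n\sum_{i=1}^n\ell_F(X_i,Y_i)+\tau_n\|\nabla dF\|_p^p$$

*has a minimizer in $W^{2,p}(M,N)$. Almost surely, every sequence $\hat F_n$ of minimizers satisfies*

$$\int\ell_{\hat F_n}\,dP\longrightarrow\inf_{F\ \mathrm{Borel}}\int\ell_F\,dP .$$

*Proof.* By Lemma 6, a minimizing sequence has a subsequence converging weakly in $W^{2,p}$, and hence strongly in $C^0\cap W^{1,2p}$. By (6), the covariant Hessians converge weakly in $L^p$. The limit is therefore a minimizer.

Comparison with a constant map gives $\|\nabla d\hat F_n\|_p^p\le C/\tau_n$. By Lemma 6, $\hat F_n$ lies in a deterministic Sobolev ball of radius $Cn^{1/m}$. For each fixed $\gamma$, the losses of the $N$-valued maps in this ball have a uniform $\gamma$-net of size $\exp(O(\sqrt n))$, by (7). Hoeffding's inequality and the Borel–Cantelli lemma show that, almost surely, the empirical and true risks differ by $o(1)$ uniformly on these balls. Every smooth $F$ eventually lies in them, and $J_n(\hat F_n)\le J_n(F)$. Hence

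$$\limsup_n\int\ell_{\hat F_n}\,dP\le\inf_{F\ \mathrm{smooth}}\int\ell_F\,dP .$$

A Borel map is a uniform limit of Borel maps with finitely many values. Each of these has the form $\sigma\circ u$, where $\sigma:\mathbb R\to N$ is a smooth curve and $u$ is a simple real function. Approximating $u$ in probability by smooth functions shows that the smooth and Borel infima agree. $\square$

## 5 Flat factors and a constructive shattering argument

Let $M$ be closed with $E\ne0$. Write the de Rham splitting of its universal cover as $\tilde M=\mathbb R^d\times X$, where $d\ge1$ and $X$ has no Euclidean factor. The deck group $\Gamma$ is a cocompact lattice in

$$G=\operatorname{Isom}(\mathbb R^d)\times\operatorname{Isom}(X).$$

The bundle $E$ need not have a parallel section, and Wilking [13] showed that its holonomy can be infinite. We first place this holonomy inside an integral representation. The argument uses standard lattice theory and is related to the torus fibrations in [13].

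**Lemma 8** (Integral extension). *There is a representation $\sigma$ of $\Gamma$ on a finite-dimensional real space $\mathbb R^d\oplus V'$ that preserves both summands and a full lattice $W$, and acts on $\mathbb R^d$ by the linear parts of the deck transformations.*

*Proof.* We use three results from [14].

* If a discrete subgroup of a Lie group is projected to the quotient by a closed connected solvable normal subgroup, the closure of its image has solvable identity component (Auslander; Theorem 8.24).
* A lattice in a simply connected solvable Lie group meets the nilradical in a lattice (Mostow; Chapter III).
* A lattice in a simply connected nilpotent Lie group meets the center in a lattice (Chapter II).

Let $V=\mathbb R^d\subset G$ be the translation subgroup, and let $L$ be the identity component of $\overline{\Gamma V}$. The first result shows that $L$ is solvable. Since $L$ is open in a closed subgroup containing $\Gamma$, the intersection $\Gamma\cap L$ is a cocompact lattice in $L$.

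Let $\mathfrak n$ be the nilradical of the Lie algebra of $L$, and let $\mathfrak z$ be the center of $\mathfrak n$. Applying the other two results in the universal cover of $L$ shows that

$$W=\{Z\in\mathfrak z:\exp Z\in\Gamma\}$$

is a full lattice in $\mathfrak z$.

The abelian ideal $V$ lies in $\mathfrak n$. For $Z\in\mathfrak n$, the restriction of $\operatorname{ad}Z$ to $V$ is both nilpotent and skew-symmetric, so it is zero. Thus $V\subset\mathfrak z\subset V\oplus\mathfrak{isom}(X)$. Consequently $\mathfrak z=V\oplus V'$ with $V'=\mathfrak z\cap\mathfrak{isom}(X)$. The adjoint action of $\Gamma$ preserves $V$, $V'$, and $W$. $\square$

*Proof of Theorem 1(ii).* The target is the torus bundle

$$N=\big(\tilde M\times(\mathbb R^d\oplus V')/W\big)/\Gamma .$$

Give $M$ a compatible analytic structure. Flat bundles over $M$ are then analytic, and their smooth sections, as well as smooth tensors, have analytic approximations [15]. Choose an analytic metric $g'$ that is $C^1$-close to the metric $g$ of $M$, and an analytic inner product $\kappa$ on the flat bundle with fiber $V'$. In coordinates $(x,v,v')$, give $N$ the analytic metric

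$$g'+|dv|^2+\kappa_x(dv',dv').$$

Let $\mathcal Z$ be the space of cocycles $b:\Gamma\to\mathbb R^d\oplus V'$, so that $b(\alpha\beta)=b(\alpha)+\sigma(\alpha)b(\beta)$. A cocycle is determined by its values on finitely many generators. In a basis of $W$, these values are subject to linear conditions with integer coefficients. Hence the $W$-valued cocycles form a full lattice $\mathcal Z_W$ in the finite-dimensional space $\mathcal Z$.

Choose $\psi\in C_c^\infty(\tilde M)$ whose $\Gamma$-translates sum to one. The function $u_b(x)=\sum_\alpha\psi(\alpha^{-1}x)b(\alpha)$ is linear in $b$ and satisfies

$$u_b(\alpha x)=\sigma(\alpha)u_b(x)+b(\alpha).$$

The projection $\pi:\tilde M\to\mathbb R^d$ satisfies the same relation with a cocycle $b_*$. Whenever $tb_*+b\in\mathcal Z_W$, we obtain a map $M\to N$ by setting

$$F_{t,b}(x)=[x,\ t\pi(x)+u_b(x)].$$

Compute its Hessian on a compact fundamental domain, where the formula makes sense for all $t$ and $b$. The $v$-factor splits isometrically and $\pi$ is totally geodesic. Thus $|\nabla dF_{t,b}|$ is independent of $t$, and it is continuous in $b$. For $b=0$ it equals $|\nabla^{g'}-\nabla^g|$, because $\{v'=0\}$ is the fixed set of an isometry. Choose $g'$ so that this is less than $B/2$. Then $|\nabla dF_{t,b}|\le B$ for all sufficiently small $b$ and all $t$.

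Fix $\xi\in\mathbb R^d\setminus W$ and $o\in X$. The points $y_0=[(0,o),0]$ and $y_1=[(0,o),\xi]$ of $N$ are at some distance $r>0$. Given a small $\epsilon>0$, put $t_0=1$ and successively choose integers $t_j\ge2^jt_{j-1}/\epsilon$ and cocycles $b_j$ such that

$$t_jb_*+b_j\in\mathcal Z_W,\qquad|b_j|\le2^{-j}\epsilon,\qquad\operatorname{dist}(t_j\xi/t_i,W)\le2^{-j}\epsilon\quad(1\le i<j).$$

This is possible because every point of a torus has arbitrarily large positive multiples arbitrarily near zero.

Put $x_i=(\xi/t_i,o)$. For a finite set $I$ of positive integers, let $F_I=F_{t,b}$ with $t=\sum_{j\in I}t_j$ and $b=\sum_{j\in I}b_j$. Since $|b|\le\epsilon$, this map satisfies the Hessian bound. In the sum

$$t\pi(x_i)=\sum_{j\in I}t_j\xi/t_i,$$

the terms with $j<i$ have total size at most $\epsilon|\xi|$. The terms with $j>i$ sum to a point within $\epsilon$ of $W$. Hence $F_I(x_i)$ is within $C\epsilon$ of $y_1$ if $i\in I$, and within $C\epsilon$ of $y_0$ otherwise.

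Take $C\epsilon\le r/3$. The loss at $(x_i,y_0)$ is then at least $4r^2/9$ in the first case and at most $r^2/9$ in the second. Arbitrarily large sets are shattered with margin $r^2/6$. $\square$

**Remark 9.** Suppose the closed manifold $M$ has a nonzero parallel one-form. Run the same construction with a primitive of that form in place of $\pi$, the trivial representation on $\mathbb R$, and $W=\mathbb Z$. It produces maps $t\pi+u_b$ into $\mathbb T$. Compose them with a nonconstant closed geodesic, which exists in every closed $N$ by the Lyusternik–Fet theorem, and choose $\xi$ so that the geodesic takes different values at $0$ and $\xi$. This gives infinite capacity for every target and every $B>0$. If the form has integral periods, one can take $b_j=0$, so $B=0$ is included; for circle targets that case is in [3].

A closed surface has $E\ne0$ only when it is a flat torus or Klein bottle, and both carry such an integral form. For a closed surface, any analytic target, and any $B\ge0$, the class $\mathcal L_B$ therefore has finite fat-shattering dimension at every scale exactly when the surface is not flat.

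## 6 A smooth target of infinite capacity

Let $M$ be the Heisenberg nilmanifold: the principal $\mathbb T$-bundle over the unit square torus with a connection form $\alpha$ whose curvature is the area form. Its metric $g$ is the flat metric of the base plus $\alpha^2$. The Ricci eigenvalues are $-\frac12,-\frac12,\frac12$, so $E=0$.

**Theorem 10** (Failure for a smooth target). *There are a closed connected $C^\infty$ Riemannian manifold $(N,h)$ and totally geodesic immersions $F_i:M\to N$ such that $F_i^*h=\lambda_i^2g$ and $\lambda_i\to\infty$. Moreover $\operatorname{fat}_\gamma\mathcal L_0(M,N)=\infty$ for some $\gamma>0$.*

We will spread one unit of curvature evenly over a large torus, moving only amounts that are powers of two. A smooth function can have all these amounts as critical values on a bounded interval, which an analytic function on the line cannot.

For $n\ge3$ let $\Sigma_n=\mathbb R^2/2^n\mathbb Z^2$, with coordinate $\xi$ and its integer grid. Put $v_*=(2^{n-1},2^{n-1})$. Fix a smooth two-form $\omega$ of integral one supported in $\{|\xi|<1/4\}$, and let $\omega_v$ be its translate to $v$. For the grid edge $e$ from $v$ to $v+\mathbf e_i$, define

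$$\beta_e=-\int_0^1\iota_{\mathbf e_i}\omega_{v+s\mathbf e_i}\,ds,\qquad\text{so that}\qquad d\beta_e=\omega_{v+\mathbf e_i}-\omega_v .$$

**Lemma 11** (Dyadic spreading). *There is a smooth $2\mathbb Z^2$-periodic one-form $\beta$, independent of $n$, and there are numbers $b_e\in\{0\}\cup\{\pm2^{-i}:i\ge1\}$ such that on $\Sigma_n$*

$$\omega_{v_*}+\sum_eb_e\,d\beta_e+4^{-n}d\beta=4^{-n}d\xi^1\wedge d\xi^2 .$$

*Proof.* Move a unit mass from $v_*$ along the standard H-tree. At stage $j=n,\dots,2$, each dyadic square of side $2^j$ has mass $4^{j-n}$ at its center. Send half to the left and half to the right, through distance $2^{j-2}$. Then split each half equally and send the parts up and down through the same distance.

Horizontal moves at stage $j$ use rows congruent to $2^{j-1}$ modulo $2^j$. Vertical moves use columns congruent to $2^{j-2}$ modulo $2^{j-1}$. Thus no edge is used twice. Let $b_e$ be the signed mass crossing $e$. Then

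$$\omega_{v_*}+\sum_eb_e\,d\beta_e=4^{1-n}\sum_v\omega_v,$$

where $v$ runs over the vertices with both coordinates odd. The form $d\xi^1\wedge d\xi^2-4\sum_v\omega_v$ has integral zero on $\mathbb R^2/2\mathbb Z^2$. Take $\beta$ to be a primitive. $\square$

Fix smooth functions $0\le\phi_i\le1$ with disjoint supports in $(0,2)$, such that $\phi_i=1$ near $1/i$ and $\|\phi_i\|_{C^k}\le C_ki^{2k}$. The function

$$\mathsf b(t)=\sum_{i\ge1}2^{-i}\big(\phi_i(t)-\phi_i(-t)\big)$$

is smooth. It satisfies $\mathsf b(0)=0$ and $\mathsf b(\pm1/i)=\pm2^{-i}$, and its derivative vanishes at all these points. Put $\rho=n^2$ and $L_n=2^n\rho$.

**Lemma 12** (Convergent metrics). *There are a connected principal $\mathbb T$-bundle $U\to U_0$ and metrics $h_n$ on $U$, converging in $C^\infty_{\mathrm{loc}}$ to a metric, with the following property. A fixed compact subset of $U$ contains, for each $n$, a union of fibers $P_n$ that is a totally geodesic submanifold for $h_n$. This submanifold is a circle bundle over the flat square torus of side $L_n$. Its metric is the flat metric plus $\theta_n^2$, where $\theta_n$ is a connection form whose curvature is $L_n^{-2}$ times the area form.*

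*Proof.* *Step 1: coordinates that record the masses.* Divide the edges into their 32 classes under translation by $4\mathbb Z^2$. Add a class numbered $0$, consisting of the vertices in $4\mathbb Z^2$. For a member $e$ of a class $c$, let $v_e$ be its initial vertex, or the vertex itself when $c=0$. Let $v_c$ be the common residue of these vertices modulo $4\mathbb Z^2$.

For an edge put $a_e=\pm1/i$ if $b_e=\pm2^{-i}$, and $a_e=0$ if $b_e=0$. In class $0$, assign the value one to $v_*$ and zero to all other vertices.

Choose a smooth $4\mathbb Z^2$-periodic function $-1\le\chi\le0$ that equals $0$ for $\|\xi\|_\infty\le1.5$ and $-1$ for $1.7\le\|\xi\|_\infty\le2$. Choose a bump function $0\le\psi\le1$ that equals one for $\|\xi\|_\infty\le1.7$ and is supported in $\|\xi\|_\infty<2$. Define

$$w_c(\xi)=\exp\big(\rho\chi(\xi-v_c)\big)\sum_{e\in c}a_e\psi(\xi-v_e).$$

Then $|w_c|\le1$, and $w_c=a_e$ where $\|\xi-v_e\|_\infty\le1.5$. For an edge, this region contains the support of $\beta_e$. Since $\chi=-1$ wherever $\nabla\psi\ne0$,

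$$dw_c=\big(w_c\nabla\chi(\xi-v_c)+r_c(2^{-n}\xi)\big)\cdot\rho\,d\xi,\tag{8}$$

where $r_c(z)=\rho^{-1}\exp(-\rho)\sum_{e\in c}a_e(\nabla\psi)(2^nz-v_e)$. As a function on $\mathbb T^2$, it satisfies $\|r_c\|_{C^k}\le C_k2^{nk}\exp(-n^2)\to0$.

*Step 2: the bundle.* In the manifold

$$\mathbb T^2\times(\mathbb R^2/4\mathbb Z^2)\times\mathbb T^2\times\mathbb R^{33},$$

with coordinates $(x,y,z,w)$, let $U_0$ be the complement of $\{|y|\le1/2,\ w_0=1/2\}$. It is connected. Embed $\Sigma_n$ by

$$f_n(\xi)=(\rho\xi,\ \xi,\ 2^{-n}\xi,\ w(\xi)).$$

On the image, $|w_c|\le1$ for all $c$, and $w_0\in\{0,1\}$ whenever $|y|<1$. These conditions define a compact subset of $U_0$ independent of $n$.

Let $\Omega$ be the two-form on $U_0$ that equals $\omega(y)$ for $w_0>1/2$ and zero elsewhere. It is the pullback of a form of integral one on $S^2$. Indeed, map $\{w_0>1/2\}$ smoothly to $S^2$ by collapsing $\{|y|\ge0.4\}$ to a point, and send the rest of $U_0$ to that point. Hence there is a principal $\mathbb T$-bundle $U\to U_0$ with a connection form $\theta$ satisfying $d\theta=\Omega$. Let $P_n$ be the part of $U$ over $f_n(\Sigma_n)$.

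*Step 3: the connection.* For an edge class $c$, let $\beta_c$ be the form on $\mathbb R^2/4\mathbb Z^2$ induced by any $\beta_e$ with $e\in c$. With $s(t)=\sin(2\pi t)/(2\pi)$, define

$$\tau_n=s(x^1-\rho y^1)\,dx^2-s(x^2-\rho y^2)\,\rho\,dy^1,$$

$$\theta_n=\theta+\sum_{c\ne0}\mathsf b(w_c)\beta_c(y)+4^{-n}\beta(y)+L_n^{-2}\tau_n .$$

Consider a point of $P_n$. If $y\in\operatorname{supp}\beta_c$, then $w_c=a_e$ for the corresponding edge, so $\mathsf b(w_c)=b_e$ and $\mathsf b'(w_c)=0$. Likewise $\Omega$ contributes only the bump at $v_*$. By Lemma 11, the first three terms of $\theta_n$ therefore have exterior derivative $4^{-n}dy^1\wedge dy^2$ at this point.

Since $x=\rho y$ modulo $\mathbb Z^2$ on $P_n$, we also have

$$d\tau_n=dx^1\wedge dx^2-\rho^2dy^1\wedge dy^2$$

there. As $L_n^{-2}\rho^2=4^{-n}$, it follows that

$$d\theta_n=L_n^{-2}\,dx^1\wedge dx^2\quad\text{at every point of }P_n.\tag{9}$$

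This identity holds on the full tangent space of $U$.

*Step 4: the metric.* Define $h_n$ by declaring the forms $dx^1,dx^2,\theta_n$, together with

$$dy^i-\rho^{-1}dx^i,\qquad dz^i-L_n^{-1}dx^i,\qquad dw_c-\big(w_c\nabla\chi(y-v_c)+r_c(z)\big)\cdot dx,\tag{10}$$

to be an orthonormal coframe. We have $\|L_n^{-2}\tau_n\|_{C^k}\le C_k4^{-n}\rho^{k-1}\to0$, and $r_c\to0$ smoothly. Thus these coframes converge in $C^\infty_{\mathrm{loc}}$ to a coframe.

By (8), the forms (10) vanish on $TP_n$. Together with (9), this gives the stated induced metric and curvature.

Let $e_1,e_2,e_3$ be the frame fields dual to $\vartheta^1=dx^1$, $\vartheta^2=dx^2$, $\vartheta^3=\theta_n$. They are tangent to $P_n$. For any other frame field $\nu$, Koszul's formula gives

$$2\langle\nabla_{e_i}e_j,\nu\rangle=\langle[e_i,e_j],\nu\rangle-d\vartheta^i(\nu,e_j)-d\vartheta^j(\nu,e_i).$$

Along $P_n$ the first term vanishes by tangency. The others vanish by (9), since $dx(\nu)=0$. Hence $P_n$ is totally geodesic. $\square$

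*Proof of Theorem 10.* Choose a compact connected smooth domain in $U$ whose interior contains the compact set of Lemma 12. Let $N'$ be its double. Using a fixed cutoff and a fixed background metric, extend the $h_n$ from a neighborhood of that compact set to metrics on $N'$ converging smoothly to a metric $h_\infty$.

Choose $n_i\to\infty$ with $\|h_{n_i}-h_\infty\|_{C^i}\le2^{-i}$. On $N=N'\times\mathbb R/2\mathbb Z$ put

$$h=dt^2+h_\infty+\sum_i\phi_i(t)(h_{n_i}-h_\infty).$$

The series converges in every $C^k$ norm, and $h$ is positive definite. It is a product metric near each slice $t=1/i$. Hence $P_{n_i}\times\{1/i\}$ is totally geodesic in $N$.

We next map $M$ onto $P_n$. Put $\lambda=L_n^2$, and consider the covering

$$\mathbb T^2\to\mathbb R^2/L_n\mathbb Z^2,\qquad\zeta\mapsto\lambda\zeta+\zeta_0 .$$

The pullback of $P_n$ has curvature $\lambda$ times the area form, as does the $\lambda$-th tensor power of the bundle $M$. Because this curvature is a nonzero constant, varying $\zeta_0$ changes the holonomies along the two generating loops by arbitrary amounts. For a suitable $\zeta_0$, the two bundles are therefore isomorphic with their connections.

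We obtain a covering $M\to P_n$ that pulls $\theta_n$ back to $\lambda\alpha$. It multiplies all lengths by $\lambda$ and wraps each fiber $\lambda$ times. Taking $n=n_i$ gives the maps $F_i$.

It remains to shatter. Parametrize one fiber of $M$ by $x(t)$, $t\in\mathbb T$. Then $F_i(x(t))=c_i(\lambda_it)$, where $c_i$ is an orbit of the circle action in the slice $1/i$. After passing to a subsequence, $c_i$ converges uniformly to an embedded circle $c$. Put $r=d_N(c(0),c(1/2))>0$.

Choose $0<\epsilon<1/4$ such that, for all large $i$ and $u\in\{0,1/2\}$,

$$d_{\mathbb T}(t,u)\le\epsilon\quad\Longrightarrow\quad d_N(c_i(t),c(u))\le r/3 .$$

Discard the early terms and pass to a subsequence with $\lambda_{i+1}\ge\lambda_i/\epsilon$. Every interval of length $2\epsilon/\lambda_i$ contains an interval of length $2\epsilon/\lambda_{i+1}$ on which $\lambda_{i+1}t$ is within $\epsilon$ of any prescribed point of $\mathbb T$. By nesting intervals, any finitely many of the numbers $\lambda_it$ can be prescribed simultaneously to this accuracy.

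Given $l$, index $2^l$ of the maps by the subsets $I\subset\{1,\dots,l\}$. For each $j\le l$, choose $t_j$ so that $\lambda_It_j$ is within $\epsilon$ of $1/2$ when $j\in I$, and within $\epsilon$ of $0$ otherwise. The pairs $(x(t_j),c(0))$ are then shattered with margin $r^2/6$. $\square$

## 7 Dependencies and limits

The proofs involve no numerical computation. The Łojasiewicz inequality, the Sobolev entropy bound, the o-minimal VC bound, the lattice theorems, and analytic approximation are quoted from the literature. The shattering arguments in Sections 5 and 6 are lacunary constructions of the kind used for the circle in [3]. To our knowledge, Lemma 3, the resulting Poincaré inequality and dichotomy, and the smooth counterexample are new.

The classification is complete for the property that a closed domain has finite regularized capacity with every closed analytic target. With such targets, Hein's question about totally geodesic maps is answered for all closed domains without a flat factor and for all closed surfaces. We do not classify all individual pairs whose domain has a flat factor.

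The exponent $a$ comes from the Łojasiewicz inequality and is not computed. We do not know whether $a=1$ always suffices. We also do not know whether the Heisenberg manifold in Theorem 10 can be replaced by a round sphere.

This manuscript was prepared by an AI system and has not been refereed or formally verified.
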